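# A Short Proof of the Effect of Null Cases on K2 Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Zhou and Cho explained why the K2 algorithm may join the roots of a belief network when null cases are excluded from its input. Their result has two parts: K2 rejects a link between two variables that are independent in a large database, and removing the null cases strictly raises the relative score of that link. We derive both parts from one observation: under independence, the counts for each value of the candidate parent are a scaled copy of the counts for the whole database. The first part then follows from Jensen's inequality, and the second from a comparison of two fractions. No factorial is estimated, and the proof covers databases of every size. It also extends to multi-valued variables.

## 1 Introduction

Bayesian methods for constructing belief networks assign a score to each candidate structure and search for a structure whose score is high [1,3]. The K2 algorithm of Cooper and Herskovits [1] does this greedily, giving a node a new parent only when the score improves. Its output therefore depends on how the cases were collected. In diagnostic applications, the *null* cases, in which every variable has its normal value 0, often go unrecorded.

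Peng, Zhou and Cho [4] found experimentally that such data lead K2 to add many false links between roots. Their main analytical result, stated as Theorems 2 and 3 of [4], concerns the ratio $R$ of the scores with and without a link between two independent variables. It says that $R<1$ for a large database, and that $R$ strictly increases when the null cases are removed. (Of their other three theorems, two are short observations on Hebbian learning and one is quoted from earlier work.)

The existing proofs are computational. In [4], the inequality $R<1$ is obtained by replacing nine factorials with their Stirling approximations and letting the database grow. Xiang, Wong and Cercone [5, Proposition 4] give the same inequality for every database size when neither variable is constant. They use two-sided Stirling bounds, a monotonicity lemma proved by differentiation, and an exhaustive check of databases with fewer than 14 cases. For the second part, [4] reduces a quotient of eight factorials to a product, bounds the first factor, and handles the other factors by expanding two quadratics and comparing their coefficients.

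In this paper we show that these estimates and expansions can be avoided by expressing independence as a scaling of counts. The tools are classical. The integral form of the score is the one from which Cooper and Herskovits derived it [1], and its case-by-case update is Laplace's rule of succession. The inequality we apply to the integral is an instance of the log-convexity of the beta function; see [2] for a survey of such inequalities. We have not seen it used for this problem. The idea of assigning one factor to each null case is already in [4]. Our contribution to that part is to write the factors so that they can be compared by inspection.

Section 2 fixes the notation and recalls the elementary facts we need. Section 3 proves the result, Section 4 extends it to multi-valued variables, and Section 5 concludes.

## 2 Background

### 2.1 The K2 Score

Let $\Gamma$ be a database of $N\ge1$ cases over binary variables $v_1,\dots,v_n$. For integers $x,y\ge0$, put

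$$F(x,y)=\frac{x!\,y!}{(x+y+1)!}.$$

The K2 score $g(i,\pi_i)$ of a parent set $\pi_i$ for $v_i$ is a product with one factor $F(x,y)$ for each instantiation of $\pi_i$. Here $x$ and $y$ count the cases that have this instantiation and have $v_i=0$ and $v_i=1$, respectively. Since $F(0,0)=1$, instantiations that do not occur may be included or omitted.

K2 can choose $v_j$, $j<i$, as the first parent of $v_i$ only if

$$R=\frac{g(i,\{j\})}{g(i,\emptyset)}$$

exceeds 1. We write $\hat\Gamma$ for $\Gamma$ with its null cases removed, and $\hat R$ for the same ratio computed from $\hat\Gamma$.

### 2.2 Independence as Scaling

As in [4], two variables are *independent in $\Gamma$* if their joint relative frequencies in $\Gamma$ are the products of their marginal ones. Let $A$ and $B$ be the numbers of cases with $v_i=0$ and $v_i=1$, and let $s$ be the fraction of cases with $v_j=0$. Then $v_j$ and $v_i$ are independent exactly when the counts are as follows.

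| | $v_i=0$ | $v_i=1$ |
|---|---|---|
| $v_j=0$ | $sA$ | $sB$ |
| $v_j=1$ | $(1-s)A$ | $(1-s)B$ |
| all cases | $A$ | $B$ |

In that case,

$$g(i,\emptyset)=F(A,B),\qquad g(i,\{j\})=F(sA,sB)\,F\big((1-s)A,(1-s)B\big). \tag{1}$$

We assume that $v_j$ is not constant in $\Gamma$, that is, $0<s<1$. When comparing $\hat R$ with $R$, we also assume that $\Gamma$ has a null case. Both conditions are implicit in [4], and both are necessary: without the first, $R=\hat R=1$, and without the second, $\hat R=R$.

### 2.3 Three Elementary Facts

The definition of $F$ gives

$$\frac{F(x-1,y)}{F(x,y)}=1+\frac{y+1}{x}\qquad(x\ge1), \tag{2}$$

and Euler's beta integral reads

$$F(x,y)=\int_0^1t^x(1-t)^y\,dt. \tag{3}$$

Finally, if $f\ge0$ is continuous and non-constant on $[0,1]$, then Jensen's inequality gives

$$\int_0^1f^{\lambda}<\Big(\int_0^1f\Big)^{\lambda}\qquad(0<\lambda<1). \tag{4}$$

To verify Eq. (4), take the tangent bound $u^\lambda\le1+\lambda(u-1)$, which is strict for $u\ne1$, set $u=f(t)/\int_0^1 f$, and integrate.

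## 3 Learning With and Without Null Cases

We first consider the complete database. The following is Theorem 2 of [4], without the assumption $N\gg1$.

**Theorem 1:** If $v_j$ and $v_i$ are independent in $\Gamma$ and $v_j$ is not constant, then $R<1$.

**Proof:** Let $f(t)=t^A(1-t)^B$, which is non-constant since $A+B=N\ge1$. By Eqs. (1), (3) and (4),

$$g(i,\{j\})=\int_0^1f^{s}\cdot\int_0^1f^{1-s}<\Big(\int_0^1f\Big)^{s}\Big(\int_0^1f\Big)^{1-s}=g(i,\emptyset).\qquad\square$$

We next remove the null cases. The following contains Theorem 3 of [4], again for every $N$.

**Theorem 2:** Under the assumptions of Theorem 1, the score ratio strictly increases with each successive removal of a null case. In particular, $\hat R/R>1$ if $\Gamma$ contains a null case.

**Proof:** Every null case lies in the upper left cell of the table. Suppose that $k$ null cases have been removed and another remains, so that $0\le k<sA$. In Eq. (1), the counts $A$ and $sA$ have become $A-k$ and $sA-k$, and the other counts are unchanged. By Eq. (2), the next removal multiplies $g(i,\emptyset)$ and $g(i,\{j\})$, respectively, by

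$$1+\frac{B+1}{A-k}\qquad\text{and}\qquad 1+\frac{sB+1}{sA-k}=1+\frac{B+1/s}{A-k/s}.$$

Since $s<1$, the last fraction has a larger numerator than the first, and its denominator is positive and no larger. Hence $g(i,\{j\})$ is multiplied by the larger number. $\square$

Theorem 2 also yields the remark in [4] that, for fixed counts of $v_j$ and $v_i$ in $\Gamma$, the quotient $\hat R/R$ grows with the number of null cases.

The increase can reverse the decision of K2 even in a small database. Take two variables, and let each of the four possible cases occur twice, so that $A=B=4$ and $s=1/2$. Then $R=F(2,2)^2/F(4,4)=7/10$, and the link is rejected. The two removals multiply the ratio by $10/9$ and $3/2$. Thus $\hat R=7/6$, and the link is accepted.

## 4 Learning With Multi-Valued Variables

The analysis in [4] is confined to binary variables, but the scaling argument does not need this restriction. Suppose that the variables have finite ranges containing 0, and that $v_i$ has the range $\{0,\dots,r-1\}$ with $r\ge2$. The K2 score [1] is defined as in Subsection 2.1, with $F$ replaced by

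$$F_r(x_0,\dots,x_{r-1})=\frac{(r-1)!\;x_0!\cdots x_{r-1}!}{(x_0+\dots+x_{r-1}+r-1)!}.$$

The single candidate parent may also be replaced by a set.

**Theorem 3:** Let $\pi$ be a set of variables other than $v_i$ with at least two distinct instantiations in $\Gamma$. If $v_i$ is independent in $\Gamma$ of the joint value of $\pi$, then $g(i,\pi)/g(i,\emptyset)<1$, and this ratio strictly increases with each successive removal of a null case.

The proof follows Section 3 step by step and is given in the appendix.

## 5 Conclusions

Both parts of the result of Peng, Zhou and Cho come from the fact that an independent parent divides the counts into smaller proportional copies. By concavity, this division lowers the score. By the update formula, removing a null case has a larger effect on the smaller copy than on the whole.

The argument gives the stated inequalities at every database size. It does not give the asymptotic size of $R$, for which the Stirling computation in [4] remains useful. Like the original theorems, it concerns exact independence of the frequencies in $\Gamma$ and does not address sampling fluctuations.

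## Appendix

**Proof of Theorem 3.**

Let $x=(x_0,\dots,x_{r-1})$ count the values of $v_i$ in $\Gamma$. Let $s_1,\dots,s_m$ be the relative frequencies of the instantiations of $\pi$ that occur. They lie in $(0,1)$ and sum to 1. By independence, the counts for the $h$-th instantiation are $s_hx$.

Let $\mu$ be the uniform probability measure on the simplex $\{t: t_l\ge0,\ \sum_{l=0}^{r-1}t_l=1\}$. Dirichlet's integral states that $F_r(y)=\int\prod_lt_l^{y_l}\,d\mu$ for every vector $y$ of nonnegative integers. The function $f(t)=\prod_lt_l^{x_l}$ is continuous and non-constant, and the verification of Eq. (4) applies to $\mu$ as well. Therefore

$$g(i,\pi)=\prod_{h=1}^m\int f^{s_h}\,d\mu<\prod_{h=1}^m\Big(\int f\,d\mu\Big)^{s_h}=g(i,\emptyset).$$

Now suppose that $k$ null cases have been removed and another remains. Let $s\in(0,1)$ be the relative frequency in $\Gamma$ of the all-zero instantiation of $\pi$, and put $A=x_0$ and $B=N-x_0$. Then $0\le k<sA$. By the definition of $F_r$, the next removal multiplies $g(i,\emptyset)$ and $g(i,\pi)$, respectively, by

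$$1+\frac{B+r-1}{A-k}\qquad\text{and}\qquad1+\frac{sB+r-1}{sA-k}=1+\frac{B+(r-1)/s}{A-k/s}.$$

The second multiplier is larger because $s<1$ and $r\ge2$. $\square$
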